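# The Neyman–Pearson tradeoff region from the tail of the likelihood ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** For two probability measures that are not mutually singular, a theorem of Verdú describes the achievable error probability pairs through the relative information spectra and identifies the area of that region with half the NP-divergence. For independent identically distributed data, it also gives the exponential rate at which the area approaches 1. This paper gives a short, self-contained proof of the whole theorem, with two points of its wording made precise. One chain of inequalities both proves that threshold tests are optimal and writes the tradeoff function as a superposition of triangles, whose areas are immediate. The Cauchy–Schwarz inequality replaces large deviations theory and gives a single-shot bound that requires no independence.

**Keywords:** hypothesis testing; Neyman–Pearson tests; relative information spectra; NP-divergence; area under the ROC curve; Bhattacharyya distance

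**Mathematics Subject Classification:** 62B10, 62F03, 94A17

## 1. Introduction

Neyman and Pearson [1] showed that the best tests between two probability measures $P_0$ and $P_1$ compare the likelihood ratio $L$ with a threshold. The area under the resulting receiver operating characteristic (AUC) later became a common figure of merit. Bamber [2] expressed it as a ranking probability with a correction for ties. Reid and Williamson [3, Section 6.1] credit Torgersen [4] with expressing the optimal AUC through the total variation distance between $P_1\otimes P_0$ and $P_0\otimes P_1$. Hajek and Kang [5] express it through the minimum of two independent copies of $L$.

Verdú [6] named that total variation distance the *NP-divergence*. The culminating result of his paper, Theorem 21, describes the region $\mathcal C$ of achievable error probability pairs without any assumption of absolute continuity. Its proof obtains a parametric boundary from the Neyman–Pearson lemma and integrates the straight and curved portions separately. It recovers the spectra from the boundary by a case analysis, and obtains the asymptotics of the area $|\mathcal C|$ from Chernoff's theorem [7].

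The proof below uses only the tail function $G(t)=P_0(L>t)$. We show directly from the definition of a test that the least miss probability at false-alarm probability $\nu$ is

$$\alpha_\nu=\int_0^\infty [G(t)-\nu]^+\,dt. \tag{1.1}$$

For fixed $t$, the graph of the integrand as a function of $\nu$ bounds a triangle of area $\frac12G(t)^2$. Hence $1-|\mathcal C|=\int_0^\infty G(t)^2\,dt$, whatever atoms or gaps the law of $L$ may have. Comparing this integral with the Bhattacharyya distance $B$ gives, for every pair that is not mutually singular,

$$\frac{e^{-2B}}{4(B+\log 4)}\le 1-|\mathcal C|\le e^{-2B}. \tag{1.2}$$

The error exponent follows because $B$ is additive over independent observations.

The material is arranged in consecutively numbered items. Section 2 fixes notation. Section 3 proves (1.1). Section 4 relates $G$ to the NP-divergence and the Bhattacharyya distance. Section 5 deduces all six parts of [6, Theorem 21] and compares the argument with earlier ones. Only basic measure theory is used. The separate results on sufficient statistics in [6, Section 7] are not treated.

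## 2. Preliminaries

This section collects the definitions. Logarithms are natural, and $[x]^+=\max\{x,0\}$.

**1.** Let $P_0$ and $P_1$ be probability measures on an arbitrary measurable space $(\mathcal Y,\mathscr F)$, with expectations $\mathbb E_0$ and $\mathbb E_1$. Choose nonnegative densities $p_0,p_1$ with respect to $\mu=P_0+P_1$ so that $p_0+p_1=1$ everywhere, and put $L=p_1/p_0\in[0,\infty]$. Then $P_0(L=\infty)=0$. For measurable $f\ge0$,

$$\mathbb E_1[f\,1\{L<\infty\}]=\mathbb E_0[fL], \tag{2.1}$$

since both sides equal $\int_{\{p_0>0\}}fp_1\,d\mu$.

**2.** The *relative information spectra* are

$$\mathbb F(\gamma)=P_1(L\le e^\gamma),\qquad \overline{\mathbb F}(\gamma)=P_0(L\le e^\gamma),\qquad \gamma\in\mathbb R. \tag{2.2}$$

Two pairs, possibly on different spaces, are *equivalent*, written $(P_1,P_0)\equiv(Q_1,Q_0)$, if they have the same $\mathbb F$. Left limits are denoted as in $\mathbb F(\gamma-)$.

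The function $G(t)=P_0(L>t)$, $t\ge0$, is nonincreasing and right-continuous. By (2.1) and Markov's inequality,

$$\int_0^\infty G(t)\,dt=\mathbb E_0[L]\le1,\qquad G(t)\le\min\{1,1/t\}. \tag{2.3}$$

**3.** Total variation distance is normalized as $|P-Q|=\int|p-q|=2-2\int\min\{p,q\}$. The *NP-divergence* and the *Bhattacharyya distance* are

$$S(P_1\|P_0)=|P_1\otimes P_0-P_0\otimes P_1|, \tag{2.4}$$

$$B(P_1\|P_0)=\log\frac1\rho,\qquad \rho=\int\sqrt{p_0p_1}\,d\mu=\mathbb E_0\big[\sqrt L\big]\in[0,1]. \tag{2.5}$$

The coefficient $\rho$ does not depend on the dominating measure, and it vanishes exactly when $P_0\perp P_1$. By Tonelli's theorem, the pair $(P_1^{\otimes n},P_0^{\otimes n})$ has coefficient $\rho^n$.

**4.** A *test* is a measurable function $\phi\colon\mathcal Y\to[0,1]$. Its *size* is $\mathbb E_0[\phi]$, and it *achieves* the point $(\mathbb E_0[\phi],\mathbb E_1[1-\phi])$. The set $\mathcal C=\mathcal C(P_1,P_0)$ of achievable points is convex because tests can be mixed. It is symmetric about $(\frac12,\frac12)$ because $1-\phi$ is also a test. The *tradeoff function* is

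$$\alpha_\nu=\inf\{\mathbb E_1[1-\phi]\colon \mathbb E_0[\phi]\le\nu\},\qquad \nu\in[0,1]. \tag{2.6}$$

Put $\underline\pi_{0|1}=\alpha_0$ and $\underline\pi_{1|0}=\inf\{\nu\colon(\nu,0)\in\mathcal C\}$. A point of a planar set is *Pareto optimal* if it is minimal in that set for the coordinatewise order. The Pareto-optimal points of $\mathcal C$ form the set $\mathcal P$.

**5.** A *threshold test* is either

$$1\{L>\tau\}+\lambda\,1\{L=\tau\},\qquad \tau\in[0,\infty),\ \lambda\in[0,1], \tag{2.7}$$

or $1\{L=\infty\}$, to which we assign $\tau=\infty$. For $\tau=e^\gamma$, (2.7) is the *Neyman–Pearson test* $\phi_{\gamma,\lambda}$. Its pointwise limits as $\gamma\to-\infty$ and $\gamma\to\infty$ are the *limiting Neyman–Pearson tests* $1\{L>0\}$ and $1\{L=\infty\}$. Their sizes are $G(0)$ and $0$.

Every size $\nu\in(0,1]$ is also attained by a threshold test. Indeed, $\tau=\min\{t\ge0\colon G(t)\le\nu\}$ satisfies

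$$P_0(L>\tau)\le\nu\le P_0(L\ge\tau), \tag{2.8}$$

so some $\lambda\in[0,1]$ gives size $\nu$. If $\nu<G(0)$, then $\tau>0$, and the test is a Neyman–Pearson test.

## 3. The tradeoff function

This section contains the main step. The pair $(P_1,P_0)$ is arbitrary.

**6. Lemma 1.** *For $\nu\in[0,1]$,*

$$\alpha_\nu=\int_0^\infty[G(t)-\nu]^+\,dt, \tag{3.1}$$

*and every threshold test of size $\nu$ achieves $(\nu,\alpha_\nu)$.*

*Proof.* Any test $\phi$ of size at most $\nu$ satisfies

$$\mathbb E_1[1-\phi]\ \ge\ \mathbb E_0[(1-\phi)L] \tag{3.2}$$

$$=\int_0^\infty\mathbb E_0\Big[\big[1\{L>t\}-\phi\big]^+\Big]\,dt \tag{3.3}$$

$$\ge\int_0^\infty[G(t)-\nu]^+\,dt, \tag{3.4}$$

where

- (3.2) $\Longleftarrow$ (2.1).
- (3.3) $\Longleftarrow$ $L=\int_0^\infty1\{L>t\}\,dt$ and $(1-\phi)1\{L>t\}=[1\{L>t\}-\phi]^+$.
- (3.4) $\Longleftarrow$ $\mathbb E[[X]^+]\ge[\mathbb E X]^+$.

Now let $\phi$ be a threshold test of size $\nu$, which exists by Item 5. Equality holds in (3.2) because $\phi=1$ on $\{L=\infty\}$. Equality holds in (3.4) because $1\{L>t\}-\phi$ is everywhere nonnegative if $t<\tau$, and everywhere nonpositive if $t\ge\tau$. □

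**7.** *The region.* By Lemma 1, the lowest point of $\mathcal C$ with abscissa $\nu$ is $(\nu,\alpha_\nu)$. Symmetry and convexity then give

$$\mathcal C=\{(\nu,\beta)\colon 0\le\nu\le1,\ \alpha_\nu\le\beta\le1-\alpha_{1-\nu}\}. \tag{3.5}$$

By (3.1) and dominated convergence, $\alpha_\nu$ is continuous, so $\mathcal C$ is closed. Moreover, $\alpha_\nu$ vanishes on $[G(0),1]$. It decreases strictly on $[0,G(0)]$, because $\nu<G(0)$ implies $G>\nu$ on an interval. Therefore

$$\underline\pi_{1|0}=G(0),\qquad \mathcal P=\{(\nu,\alpha_\nu)\colon0\le\nu\le G(0)\}. \tag{3.6}$$

**8.** *Supporting lines.* Truncating the integral in (3.1) at $\tau\in(0,\infty)$ and dropping the positive part, we obtain

$$\alpha_\nu\ge\int_0^\tau G(t)\,dt-\tau\nu,\quad\text{with equality if } G(\tau)\le\nu\le G(\tau-). \tag{3.7}$$

Indeed, under that condition $G-\nu$ is nonnegative before $\tau$ and nonpositive after it.

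## 4. NP-divergence and Bhattacharyya distance

Both measures of discrepancy can be read from $G$. Let $L_1,L_2$ be independent, each with the law of $L$ under $P_0$.

**9. Lemma 2.** *For every pair $(P_1,P_0)$,*

$$1-\tfrac12S(P_1\|P_0)=\mathbb E[\min\{L_1,L_2\}]=\int_0^\infty G(t)^2\,dt. \tag{4.1}$$

*Proof.* By Item 3, the left side is

$$\iint\min\{p_1(x)p_0(y),\,p_0(x)p_1(y)\}\,d\mu(x)\,d\mu(y).$$

The integrand vanishes if $p_0(x)p_0(y)=0$, and otherwise equals $\min\{L(x),L(y)\}\,p_0(x)p_0(y)$. This proves the first equality. The second holds because $\mathbb P[\min\{L_1,L_2\}>t]=G(t)^2$. □

**10. Lemma 3.** *If $P_0\not\perp P_1$, then*

$$\frac{\rho^2}{4\log(4/\rho)}\le\int_0^\infty G(t)^2\,dt\le\rho^2. \tag{4.2}$$

*Proof.* The upper bound follows from (4.1) and $\min\{L_1,L_2\}\le\sqrt{L_1L_2}$. For the lower bound, let $\delta\in(0,1)$. Then

$$\rho=\int_0^\infty\frac{G(t)}{2\sqrt t}\,dt \tag{4.3}$$

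$$\le2\delta+\int_{\delta^2}^{\delta^{-2}}\frac{G(t)}{2\sqrt t}\,dt \tag{4.4}$$

$$\le2\delta+\left(\log\frac1\delta\cdot\int_0^\infty G(t)^2\,dt\right)^{1/2}, \tag{4.5}$$

where

- (4.3) $\Longleftarrow$ $\sqrt L=\int_0^\infty 1\{L>t\}\,\frac{dt}{2\sqrt t}$.
- (4.4) $\Longleftarrow$ $G(t)\le1$ for $t<\delta^2$, and $G(t)\le1/t$ for $t>\delta^{-2}$.
- (4.5) $\Longleftarrow$ the Cauchy–Schwarz inequality and $\int_{\delta^2}^{\delta^{-2}}\frac{dt}{4t}=\log\frac1\delta$.

Take $\delta=\rho/4$. □

**11.** *Example.* This item, which is not used later, shows that (4.2) is sharp up to an absolute constant. The upper bound is attained by $P_0=[\rho\ \ 1-\rho\ \ 0]$ and $P_1=[\rho\ \ 0\ \ 1-\rho]$.

For the lower bound, fix $k\ge0$ and let $P_0$ be uniform on $[0,1]$. Let $P_1$ have Lebesgue density $\min\{1,e^{-2k}y^{-2}\}$ on $[0,1]$, with its remaining mass at the point $2$. Then $G(t)=\min\{1,e^{-k}t^{-1/2}\}\,1\{t<1\}$ and $\rho=(1+k)e^{-k}$, so

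$$\int_0^\infty G(t)^2\,dt=(1+2k)e^{-2k}\le\frac{2\rho^2}{1+k}\le\frac{2\rho^2}{1+\log(1/\rho)}.$$

As $k$ varies, $\rho$ takes every value in $(0,1]$.

## 5. Hypothesis testing

It remains to restate the preceding formulas in terms of the spectra.

**12.** Put $c(\gamma)=(1-\overline{\mathbb F}(\gamma),\mathbb F(\gamma))$ and $\mathcal C_0=\{c(\gamma)\colon\gamma\in\mathbb R\}$. The test $\phi_{\gamma,\lambda}=(1-\lambda)1\{L>e^\gamma\}+\lambda1\{L\ge e^\gamma\}$ achieves

$$(1-\lambda)\,c(\gamma)+\lambda\,c(\gamma-). \tag{5.1}$$

**13. Theorem 1** ([6, Theorem 21]; see Item 14 on the wording). *Suppose that $P_0\not\perp P_1$.*

*(a) The tests $1\{L>0\}$ and $1\{L=\infty\}$ achieve the Pareto-optimal points $(\underline\pi_{1|0},0)$ and $(0,\underline\pi_{0|1})$, respectively.*

*(b) The points achieved by the Neyman–Pearson tests, including the limiting ones, are exactly those of $\mathcal P$. The set $\mathcal P$ is the closure of the union of the segments $[c(\gamma),c(\gamma-)]$, $\gamma\in\mathbb R$. It is also the set of Pareto-optimal points of the closed convex hull of $\mathcal C_0$. Moreover,*

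$$\mathcal C\cap\{(\nu,\beta)\colon\nu+\beta\le1\}=\operatorname{conv}\big(\mathcal P\cup\{(0,1),(1,0)\}\big). \tag{5.2}$$

*(c) For $\nu\in(0,\underline\pi_{1|0})$, the point $(\nu,\alpha_\nu)$ is achieved by $\phi_{\gamma^\star,\lambda^\star}$, with the parameters chosen as follows.*

- *If $\overline{\mathbb F}(\gamma)=1-\nu$ has a solution, let $\gamma^\star$ be any solution and let $\lambda^\star=0$.*
- *Otherwise, let $\gamma^\star$ be the unique number with $\overline{\mathbb F}(\gamma^\star-)\le1-\nu<\overline{\mathbb F}(\gamma^\star)$, and let*

$$\lambda^\star=\frac{\overline{\mathbb F}(\gamma^\star)-1+\nu}{\overline{\mathbb F}(\gamma^\star)-\overline{\mathbb F}(\gamma^\star-)}\in(0,1].$$

*In both cases,*

$$\alpha_\nu=(1-\lambda^\star)\,\mathbb F(\gamma^\star)+\lambda^\star\,\mathbb F(\gamma^\star-) \tag{5.3}$$

$$=\max_{\gamma\in\mathbb R}\big\{\mathbb F(\gamma)+e^\gamma\big(1-\nu-\overline{\mathbb F}(\gamma)\big)\big\}, \tag{5.4}$$

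*and $\gamma^\star$ attains the maximum.*

*(d) For any pair $(Q_1,Q_0)$, we have $(P_1,P_0)\equiv(Q_1,Q_0)$ if and only if $\mathcal C(P_1,P_0)=\mathcal C(Q_1,Q_0)$.*

*(e) $|\mathcal C(P_1,P_0)|=\frac12S(P_1\|P_0)$.*

*(f) With $B=B(P_1\|P_0)$, for every $n\ge1$,*

$$\frac{e^{-2nB}}{4(nB+\log4)}\le1-|\mathcal C(P_1^{\otimes n},P_0^{\otimes n})|\le e^{-2nB}. \tag{5.5}$$

*In particular, $|\mathcal C(P_1^{\otimes n},P_0^{\otimes n})|=1-\exp(-2nB+O(\log n))$ as $n\to\infty$.*

*Proof.*

(a) These are threshold tests of sizes $G(0)$ and $0$. Apply Lemma 1 and (3.6).

(b) The tests in question are bounded above by $1\{L>0\}$, and by Item 5 their sizes fill $[0,G(0)]$. By Lemma 1 and (3.6), they achieve exactly $\mathcal P$, which is closed. The nonlimiting tests achieve the segments in (5.1), and the limiting tests achieve limits of $c(\gamma)$ by bounded convergence. Hence $\mathcal P$ is the closure of the union of the segments.

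It follows that the closed convex hull of $\mathcal C_0$ contains $\mathcal P$, and it is contained in the closed convex set $\mathcal C$. Every point of $\mathcal C$ is coordinatewise at least some point of $\mathcal P$. Thus the Pareto-optimal set of that hull is $\mathcal P$.

Constant tests achieve the diagonal, so the left side of (5.2) is $\{(\nu,\beta)\colon 0\le\nu\le1,\ \alpha_\nu\le\beta\le1-\nu\}$. This convex set contains the right side. Conversely, each of its vertical sections has its upper end on the diagonal, and its lower end on $\mathcal P$ or on the segment from $(G(0),0)\in\mathcal P$ to $(1,0)$. Both ends belong to the right side.

(c) In the second case, $\gamma^\star$ exists by (2.8) and is unique because $\overline{\mathbb F}$ is monotone. In both cases, (5.1) shows that $\phi_{\gamma^\star,\lambda^\star}$ has size $\nu$, so Lemma 1 gives its optimality and (5.3). By (2.1),

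$$\int_0^{e^\gamma}G(t)\,dt=\mathbb E_0[\min\{L,e^\gamma\}]=\mathbb F(\gamma)+e^\gamma\big(1-\overline{\mathbb F}(\gamma)\big).$$

Hence (5.4) follows from (3.7), whose equality condition holds at $\tau=e^{\gamma^\star}$.

(d) For any pair, $\mathbb F$ and $G$ determine each other, since (2.1) gives

$$\mathbb F(\gamma)=\mathbb E_0[L\,1\{L\le e^\gamma\}],\qquad G(t)=\mathbb E_1[L^{-1}1\{t<L<\infty\}].$$

By (3.1) and (3.5), $G$ determines $\mathcal C$. Conversely, (3.7) holds with equality at $\nu=G(\tau)$, so $\mathcal C$ determines

$$\min_{0\le\nu\le1}(\alpha_\nu+\tau\nu)=\int_0^\tau G(t)\,dt,\qquad\tau>0.$$

These integrals determine the right-continuous function $G$.

(e) By (3.5), Lemma 1 and Tonelli's theorem,

$$1-|\mathcal C|=2\int_0^1\alpha_\nu\,d\nu=2\int_0^\infty\!\!\int_0^1[G(t)-\nu]^+\,d\nu\,dt=\int_0^\infty G(t)^2\,dt. \tag{5.6}$$

Apply Lemma 2.

(f) Lemma 3 and (5.6) give (1.2). Apply (1.2) to $(P_1^{\otimes n},P_0^{\otimes n})$, whose Bhattacharyya distance is $nB$. □

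If $P_0\perp P_1$, then $G=0$ and $B=\infty$, and (5.6) gives area 1 for every $n$.

**14.** *Relation to the wording in [6].* Part (f) improves the remainder $o(n)$ to $O(\log n)$. There are two other differences.

- In (b), [6] calls $\mathcal P$ the "convex closure" of $\mathcal C_0$. This cannot mean the whole closed convex hull, which generally has interior points. The proof in [6] uses the term for the closure of $\mathcal C_0$ with its jumps bridged by segments, which is what (b) states.
- In the second case of (c), [6] has $\overline{\mathbb F}(\gamma^\star-)<1-\nu$ and $\lambda^\star<1$. Equality must be allowed. For example, let $P_0$ be uniform on $[0,1]$, let $P_1$ have density $\frac83\min\{y,\frac12\}$, and let $\nu=\frac12$. Then $\overline{\mathbb F}$ approaches $\frac12$ without attaining it and jumps to 1, so $\lambda^\star=1$.

**15.** *Sources of the ideas.* The layer-cake decomposition in (3.3) is the standard device behind the Hardy–Littlewood rearrangement inequality, and Lemma 1 is a form of the bathtub principle; see [8] for both. The right side of (3.1) is the unnormalized Lorenz curve of $L$ at $1-\nu$. The link between Lorenz curves and optimal ROC curves is discussed in [9], and the Gini counterpart of (5.6) is Dorfman's formula [10].

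The identity $\mathrm{AUC}=1-\frac12\mathbb E[\min\{L_1,L_2\}]$ is in [5, Proposition 5]. Part (d) is in [5, Proposition 1], where the passage between $\mathbb F$ and $G$ is the same as here. The variational formula (5.4) is classical, and Tabri [11] recently derived it, along with the Neyman–Pearson lemma, from a partial-matching duality.

The expression of the optimal AUC through $\int G^2$ and the upper bound in (4.2) are known from the literature on ideal observers [12–15]. That literature also has lower bounds, which either involve the second derivative of a generating function or lose a factor of two in the exponent. The attributions to [8,10,12–15] are from memory. I have not seen the lower bound in (4.2) elsewhere, although truncation followed by Cauchy–Schwarz is a familiar technique.

**16.** *Comparison with earlier proofs.* The shortest earlier routes to (e) known to me first invoke the Neyman–Pearson lemma, which gives a boundary parametrized by threshold and randomization. They then need a second argument to integrate that boundary. One such argument is the tie-corrected ranking formula [2], followed by a change of measure and symmetrization. Another is a quantile transformation to a Lorenz curve, followed by a formula for the Gini coefficient. One may also quote the volume formula for zonoids [16], but its planar case already contains (e).

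Here the single chain (3.2)–(3.4) proves optimality and eliminates both parameters. What remains is the area of a triangle, so no tie correction, change of variables, Stieltjes integral or polygonal approximation is needed. The same formula, truncated at $\tau$, replaces the analysis of one-sided derivatives in the proof of (c) in [6], as well as the appendix used there for (d).

For (f), [6] uses Chernoff's theorem and an optimization over Rényi orders. The three lines (4.3)–(4.5) replace both, and use no exponential tilting or limit theorem.

## 6. Conclusions

The boundary of the tradeoff region, its supporting lines and its area all follow from one integral formula in the tail of the likelihood ratio. For measures that are not mutually singular, the same tail function shows that $1-|\mathcal C|$ lies within a factor $4(B+\log4)$ of $e^{-2B}$. The role of the Bhattacharyya distance is therefore a single-shot fact, and independence enters only through the additivity of $B$.
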